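\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{P}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{A short proof of sign consistency for convex selection\\ of fixed effects in linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed effects in a linear mixed model can be selected by least squares with an $\ell_1$ penalty on the fixed effects and a ridge penalty on the random effects. A theorem of Jakubík states that, under an irrepresentable condition, this method finds the true signs with probability $1-o(\exp(-n^c))$.

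We give a short proof that needs no Karush--Kuhn--Tucker conditions, no dual vector and no separate uniqueness argument. After one linear substitution, the objective is bounded below by a quadratic in one group of variables plus a norm of the other, and the bound is attained at its own minimum. The proof also closes two gaps in the original argument, and it applies to weighted penalties and to growing dimensions.
\end{abstract}

\section{Introduction}

This paper concerns the theory of variable selection in linear mixed models (LMM). Penalising the likelihood, as in~\cite{schell}, leads to a non-convex problem. Fan and Li~\cite{fanli} avoid estimating the covariance of the random effects by using a proxy matrix. Jakubík~\cite{jak} minimises a convex function of the fixed and random effects together, and the main theorem of~\cite{jak} says that this method is sign consistent.

The proof in~\cite{jak} adapts that of Zhao and Yu~\cite{zhaoyu} for the LASSO. It solves the Karush--Kuhn--Tucker (KKT) conditions, bounds the estimated random effects, and refers to~\cite{unique} for uniqueness. The simplest complete route that we know from the literature is to absorb the ridge penalty into the data~\cite{zouhastie,hebiri} and then apply the primal--dual witness method~\cite{fuchs,wain}, which is still the usual tool, see e.g.~\cite{mesforush}. Related arguments appear in~\cite{tropp,geer}. All of these rest on the subgradient description of a minimiser.

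We work with the values of the objective instead. We regress the irrelevant columns of the design on the relevant ones and move the fitted part into the relevant coefficients. In the new variables $(a,b)$, where $b$ holds the irrelevant coefficients, two elementary inequalities give
\[
 \text{objective}\ \ge\ Q(a)+\mu\|b\|_1 ,
\]
with equality wherever the signs are correct. Here $Q$ is a strictly convex quadratic, and $\mu>0$ unless the noise is large. The minimiser of the right-hand side can be read off. If its signs are correct, it is the only minimiser of the objective.

Section~\ref{sec:var} recalls the model and the method. Section~\ref{sec:sign} contains the whole proof, followed by a comparison with earlier ones. Section~\ref{sec:weights} treats weighted penalties, Section~\ref{sec:high} treats growing dimensions, and Section~\ref{sec:end} concludes.

\section{Variable selection}\label{sec:var}

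The observations follow the LMM
\[
 Y=X\beta^0+Zu^0+\varepsilon ,
\]
where
\begin{description}
 \item[$X$, $Z$] are deterministic matrices of sizes $n\times p$ and $n\times q$,
 \item[$\beta^0$] is the unknown vector of fixed effects,
 \item[$u^0$] is the vector of random effects, distributed as $\mathcal N(0,D)$,
 \item[$\varepsilon$] is the error, distributed as $\mathcal N(0,\sigma^2I)$ with $\sigma^2>0$ and independent of $u^0$.
\end{description}
For parameters $\lambda,\Lambda>0$, the method of~\cite{jak} returns a minimiser $(\hat\beta,\hat u)$ of
\begin{equation}\label{eq:F}
 F(\beta,u)=\|Y-X\beta-Zu\|_2^2+\lambda\|\beta\|_1+\Lambda\|u\|_2^2
\end{equation}
and selects the regressors with $\hat\beta_j\ne0$. As in the theorem of~\cite{jak}, the quantities $p,q,\beta^0,D,\sigma^2,\Lambda$ stay fixed as $n\to\infty$. The dependence of $X$, $Z$ and $\lambda$ on $n$ is not shown in the notation.

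\section{Sign consistency}\label{sec:sign}

\begin{definition}
Let $E_n$ be the event that $F$ has exactly one minimiser and that it satisfies $\sign\hat\beta=\sign\beta^0$, where $\sign 0=0$. The method is \emph{sign consistent} if $\Prob(E_n)\to1$.
\end{definition}

Order the regressors so that exactly the first $k$ coordinates of $\beta^0$ are non-zero, and split $\beta=(\beta_{(1)},\beta_{(2)})$ and $X=[X_1,X_2]$ accordingly. Put $s=\sign\beta^0_{(1)}$ and $\beta_{\min}=\min_{j\le k}|\beta^0_j|$. An empty vector has norm $0$, and an empty minimum is $\infty$. Stack the ridge penalty under the data by setting
\[
 A=\begin{pmatrix}X_1&Z\\0&\sqrt\Lambda\,I\end{pmatrix},\qquad
 B=\begin{pmatrix}X_2\\0\end{pmatrix},\qquad
 e=\begin{pmatrix}\varepsilon\\-\sqrt\Lambda\,u^0\end{pmatrix},\qquad
 \theta=\begin{pmatrix}s\\0_q\end{pmatrix}.
\]
In the variables $v=(\beta_{(1)}-\beta^0_{(1)},\,u-u^0)$ and $b=\beta_{(2)}$ we then have
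\[
 F=\|e-Av-Bb\|_2^2+\lambda\|\beta\|_1 .
\]
The matrices $\Psi=A\T A/n$ and $\Delta=B\T A/n$ are the $\Psi^n$ and $\Delta^n$ of~\cite{jak}. The \textbf{irrepresentable condition} with constant $\eta\in(0,1]$ is
\begin{equation}\label{eq:irr}
 \Psi\text{ is invertible}\qquad\text{and}\qquad\|\Delta\Psi^{-1}\theta\|_\infty\le1-\eta .
\end{equation}

Regress $B$ on $A$. With $A^+=(A\T A)^{-1}A\T$, the coefficients are $C=A^+B$ and the residuals are $R=B-AC$. Thus $A\T R=0$, and~\eqref{eq:irr} says that $\|C\T\theta\|_\infty\le1-\eta$. Let $K$ be the leading $k\times k$ block of $\Psi^{-1}$. The noise will matter only through the centred normal vector $(\gamma,\delta)\in\mathbb R^p$, where
\[
 \gamma=\text{the first $k$ coordinates of }\sqrt n\,A^+e,\qquad \delta=-R\T e/\sqrt n .
\]

\begin{lemma}\label{lem}
Suppose that~\eqref{eq:irr} holds and that
\begin{equation}\label{eq:bias}
 \frac{\lambda}{2n}\bigl(1+\|Ks\|_\infty\bigr)\le\beta_{\min}.
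\end{equation}
Then $E_n$ occurs whenever $\|(\gamma,\delta)\|_\infty<\eta\lambda/(2\sqrt n)$.
\end{lemma}

\begin{proof}
Substitute $a=v+Cb$. The map $(\beta,u)\mapsto(a,b)$ is a bijection, and $Av+Bb=Aa+Rb$. From $A\T R=0$ and $\|C\T\theta\|_\infty\le1-\eta$ we get, respectively,
\begin{align}
 \|e-Aa-Rb\|_2^2&=\|e-Aa\|_2^2+2\sqrt n\,\delta\T b+\|Rb\|_2^2\notag\\
 &\ge\|e-Aa\|_2^2-2\sqrt n\,\|\delta\|_\infty\|b\|_1,\label{eq:loss}\\[4pt]
 \|\beta\|_1\ge s\T\beta_{(1)}+\|b\|_1&=\|\beta^0\|_1+\theta\T(a-Cb)+\|b\|_1\notag\\
 &\ge\|\beta^0\|_1+\theta\T a+\eta\|b\|_1.\label{eq:pen}
\end{align}
If $\sign\beta=\sign\beta^0$, then $b=0$ and equality holds throughout. Hence
\begin{equation}\label{eq:key}
 F\ \ge\ \underbrace{\|e-Aa\|_2^2+\lambda\theta\T a+\lambda\|\beta^0\|_1}_{Q(a)}
 \ +\ \underbrace{\bigl(\eta\lambda-2\sqrt n\,\|\delta\|_\infty\bigr)}_{\mu}\,\|b\|_1 ,
\end{equation}
with equality wherever the signs are correct.

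The quadratic $Q$ is strictly convex and $\mu>0$. So the right-hand side of~\eqref{eq:key} has exactly one minimiser, namely $b=0$, $a=A^+e-\frac{\lambda}{2n}\Psi^{-1}\theta$. At this point $v=a$, so
\[
 \|\beta_{(1)}-\beta^0_{(1)}\|_\infty
 =\Bigl\|\frac{\gamma}{\sqrt n}-\frac{\lambda}{2n}Ks\Bigr\|_\infty
 <\frac{\lambda}{2n}\bigl(1+\|Ks\|_\infty\bigr)\le\beta_{\min},
\]
and the signs are correct. Thus $F$ equals the minimum of its lower bound at this point, and exceeds that value at every other point.
\end{proof}

What remains is to bound $K$ and the variances of $(\gamma,\delta)$. Write $\xi=Zu^0+\varepsilon$ and $\Phi=[X_1,Z]\T$. The theorem of~\cite{jak} is stated under the finite variance condition
\begin{equation}\tag{V}\label{eq:V}
 \frac{\Psi^{-1}\Phi\xi}{\sqrt n}\to_d\mathcal N(0,\chi_1),\qquad
 \frac{(\Delta\Psi^{-1}\Phi-X_2\T)\xi}{\sqrt n}\to_d\mathcal N(0,\chi_2),
\end{equation}
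with finite matrices $\chi_1,\chi_2$. It is meant to apply in particular under the design condition
\begin{equation}\tag{S}\label{eq:S}
 \tfrac1n[X,Z]\T[X,Z]\to\Sigma,\qquad\Sigma\text{ positive definite}.
\end{equation}
We cover both. With~\eqref{eq:V} we take $D$ to be invertible. This is implicit in~\cite{jak}, which uses $D^{-1}$, and the statement is false without it (Section~\ref{sec:disc}).

\begin{theorem}\label{thm}
Let~\eqref{eq:irr} hold with a fixed $\eta$ for all large $n$. Assume either~\eqref{eq:V} with $D$ invertible, or~\eqref{eq:S}. If $\lambda/n\to0$ and $\lambda/n^{(1+c)/2}\to\infty$ for some $0\le c<1$, then the method is sign consistent and
\[
 \Prob(E_n)=1-o\bigl(\exp(-n^c)\bigr).
\]
\end{theorem}

\begin{proof}
The least and greatest eigenvalues $\kappa_-,\kappa_+$ of $\Var e=\diag(\sigma^2I,\Lambda D)$ do not depend on $n$. We have $nA^+(A^+)\T=\Psi^{-1}$, and each column of $R$ is an orthogonal projection of the corresponding column of $B$. Writing $x_j$ for the columns of $X$ and $\preceq$ for the positive semidefinite order, we obtain
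\begin{equation}\label{eq:cov}
 \kappa_-K\preceq\Var\gamma\preceq\kappa_+K,\qquad
 \Var\delta_j\le\kappa_+\|x_{k+j}\|_2^2/n .
\end{equation}

Under~\eqref{eq:S}, $\Psi$ tends to a principal submatrix of $\Sigma$. So $K$ is bounded, and by~\eqref{eq:cov} so are the variances of $(\gamma,\delta)$. Under~\eqref{eq:V}, the identity $\binom{\xi}{0}=e+A\binom{0}{u^0}$ shows that the two convergent vectors are
\begin{equation}\label{eq:ident}
 \sqrt n\,A^+\binom{\xi}{0}=\sqrt n\,A^+e+\sqrt n\binom{0}{u^0}
 \qquad\text{and}\qquad
 -\frac1{\sqrt n}R\T\binom{\xi}{0}=\delta .
\end{equation}
The first $k$ coordinates of the former are $\gamma$. Normal variables that converge in distribution have bounded variances, and since $\kappa_->0$, \eqref{eq:cov} then bounds $K$.

In either case, for large $n$ all $p$ coordinates of $(\gamma,\delta)$ have variance at most a constant $M>0$, and~\eqref{eq:bias} holds because $\lambda/n\to0$. Each coordinate has absolute value at least $t>0$ with probability at most $2\exp(-t^2/(2M))$. Lemma~\ref{lem} and a union bound give
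\begin{equation}\label{eq:tail}
 1-\Prob(E_n)\le2p\exp\Bigl(-\frac{\eta^2\lambda^2}{8Mn}\Bigr).
\end{equation}
This is $o(\exp(-n^c))$, since $\lambda^2/n^{1+c}\to\infty$.
\end{proof}

\subsection{Discussion}\label{sec:disc}

\paragraph{Comparison with earlier proofs.}
A primal--dual witness proof~\cite{wain} has four deterministic steps:
\begin{enumerate}
 \item characterise the minimisers by subgradients;
 \item solve the equations on the true support and check the signs;
 \item insert the solution into the other equations, and compute and bound the dual vector;
 \item deduce uniqueness from strict dual feasibility.
\end{enumerate}
Only the second step remains in Lemma~\ref{lem}, where it is the minimisation of a quadratic. The other three are replaced by~\eqref{eq:loss} and~\eqref{eq:pen}. The inequality $\mu>0$ is the counterpart of strict dual feasibility, but here it yields the zeros, optimality and uniqueness at once. One noise threshold serves for both relevant and irrelevant regressors, so one tail estimate suffices. In contrast to~\cite{jak}, no bound on $\hat u$ is needed.

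The individual ingredients are known. The stacking comes from~\cite{zouhastie}, and with the stacked noise from~\cite[Lemma~1]{hebiri}. The formula for the minimiser and the two noise vectors are those of~\cite{zhaoyu,wain,jak}. Bounding the $\ell_1$ norm below by a linear form is standard in exact recovery~\cite{candestao}. Two arguments are especially close to ours. Tropp~\cite[Lemma~6]{tropp} perturbs the minimiser of the restricted problem, which he first describes by subgradients. Van de Geer and B\"uhlmann~\cite[Lemmas~6.1 and~6.2]{geer} use the residuals $R$ in an identity that they derive from the KKT conditions at a minimiser. Our contribution is to make the substitution in the objective itself, so that the separable bound~\eqref{eq:key} holds everywhere and no description of minimisers is needed.

\paragraph{The assumptions.}
Theorem~\ref{thm} closes two gaps in~\cite{jak}. First, it is claimed there that~\eqref{eq:S} implies~\eqref{eq:V}. This fails whenever $D\ne0$: under~\eqref{eq:S} the term $\sqrt nA^+e$ in~\eqref{eq:ident} has bounded variance, while $\sqrt n\,u^0$ does not. Our proof is unaffected because it never uses the last $q$ coordinates of that vector.

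Second, the original proof neglects the bias $\frac{\lambda}{2n}\Psi^{-1}\theta$ without deriving a bound on it from~\eqref{eq:V}. For invertible $D$, inequality~\eqref{eq:cov} bounds the $k$ coordinates that matter. For singular $D$ the conclusion itself can fail. Take $p=k=q=1$ and $D=0$, and let both $X$ and $Z$ be a column of ones. Then~\eqref{eq:irr} holds. So does~\eqref{eq:V}, since its first vector is $(\sqrt n\,\bar\varepsilon,0)$ and its second is empty; a bar denotes the sample mean. Minimising~\eqref{eq:F} over $u$ leaves, up to a constant,
\[
 \frac{n\Lambda}{n+\Lambda}(\bar Y-\beta)^2+\lambda|\beta| .
\]
Hence $\hat\beta=0$ as soon as $\lambda\ge2\Lambda|\bar Y|$, which has probability tending to one. If one prefers to assume outright that the bias is negligible, that is $\lambda\|Ks\|_\infty/n\to0$, then~\eqref{eq:bias} holds for large $n$ and our proof works under~\eqref{eq:V} for every $D$.

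\section{Weighted penalties}\label{sec:weights}

The weighted methods of~\cite{jak} replace $\Lambda\|u\|_2^2$ by $u\T Wu$, where $W$ either has one weight for each variance component or is a general matrix. Let $W$ be fixed, deterministic and positive definite. Replace $\sqrt\Lambda$ by $W^{1/2}$ in $A$ and $e$, and define $\Psi$ from the new $A$. Then
\[
 \Var e=\diag(\sigma^2I,\,W^{1/2}DW^{1/2}),
\]
and Lemma~\ref{lem} and Theorem~\ref{thm} hold with the same proofs.

Under~\eqref{eq:S}, the limit of $\Delta\Psi^{-1}\theta$ does not depend on $W$. The irrepresentable condition for~\eqref{eq:F} therefore implies it for every such $W$, with constant $\eta/2$ and for large $n$. We make no claim about weights computed from $Y$.

\section{High-dimensional matrices $X$ and $Z$}\label{sec:high}

Lemma~\ref{lem} and~\eqref{eq:cov} are statements about a single $n$. They give the following analogue of the known finite-sample bound for the LASSO~\cite{wain}, in which both $p$ and $q$ may exceed $n$.

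\begin{corollary}
Assume~\eqref{eq:irr} and $\|x_j\|_2^2\le n$ for $j>k$. Let $L\ge1$ bound the absolute row sums of $K$. If $\lambda\le n\beta_{\min}/L$, then
\[
 \Prob(E_n)\ge1-2p\exp\Bigl(-\frac{\eta^2\lambda^2}{8\kappa_+Ln}\Bigr).
\]
\end{corollary}

\begin{proof}
Since $1+\|Ks\|_\infty\le2L$, condition~\eqref{eq:bias} holds. Since $K_{jj}\le L$, inequality~\eqref{eq:cov} allows $M=\kappa_+L$ in~\eqref{eq:tail}.
\end{proof}

In particular, the rate of Theorem~\ref{thm} persists for $\log p=O(n^c)$ and any $q$, provided that $L$, $\kappa_+$, $1/\eta$ and $1/\beta_{\min}$ stay bounded.

\section{Conclusion}\label{sec:end}

Section~\ref{sec:sign} derived the sign consistency theorem of~\cite{jak}, with its full range of $\lambda$ and its rate, from the lower bound~\eqref{eq:key} and one normal tail estimate. Uniqueness of the estimator came from the same bound. Sections~\ref{sec:weights} and~\ref{sec:high} showed that the argument also covers fixed weights and high-dimensional designs.

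\end{document}
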